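# A Short Proof of the Wu–Özgür–Xie Bounds via Coupling at the Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric primitive relay channel with finite alphabets. The relay and the destination see conditionally i.i.d. outputs of one memoryless channel, and the relay has a noiseless link of rate $R_0$ to the destination. Wu, Özgür and Xie improved the cut-set bound for this model with two explicit bounds, which they derived from the blowing-up lemma and the geometry of typical sets. We prove both, at full strength, from one observation. If the relay's message has entropy $na$ given the length-$n$ codeword, then the relay can imitate the destination's observation, jointly with that message, by changing on average at most a fraction $\sqrt{a\ln 2/2}$ of its own symbols. The observation needs only Pinsker's inequality and the chain rule. Fano's inequality turns it into the first bound, and data processing turns it into the second.

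For binary symmetric links with crossover probability $0<p<1/2$, the same coupling also recovers their lower bound on Cover's critical rate, and raises its limit as $p\to1/2$ from $0.1803$ to $0.7213$. The exact critical rate is already known by other methods.

## I. Introduction

The capacity of the relay channel [1] is unknown in general, and the classical converse is the cut-set bound of Cover and El Gamal [2]. A basic test case is the symmetric model of Cover [3], in which the relay $Z$ and the destination $Y$ receive the input $X$ through independent copies of one channel and are joined by a noiseless link. Zhang [4] used the blowing-up lemma to show that the cut-set bound can be loose here, and Xue [5] made the gap computable.

Wu, Özgür and Xie [6] then obtained two sharper bounds for finite alphabets. For binary symmetric links they also bounded from below the link rate needed to reach the broadcast capacity. Their proofs pass to fixed composition codes, take many independent copies of the code, and blow up the resulting typical sets. Each bound has its own counting argument, and the binary result also requires the volumes of intersections of Hamming spheres.

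Two later approaches avoid this geometry. Liu and Özgür [7] gave a short argument for a variant of the first bound, resting on the reverse hypercontractivity theorem of [8]. El Gamal, Gohari and Nair [9] derived a stronger converse, expressed through an auxiliary random variable, from the Csiszár–Körner–Marton sum identity. We discuss both in Section III.

In this paper we prove all three results of [6] from a single elementary lemma. The relay rewrites its observation $Z^n$, one symbol at a time, into a word $\tilde Y^n$ that has the same joint law with the relay's message as $Y^n$ does. Since $\tilde Y^n$ is close to $Z^n$, it nearly determines the relay's message, and this gives the first bound. Since $\tilde Y^n$ is made from $Z^n$, it carries no more information about the codeword than $Z^n$ does, and this gives the second. The proof uses no typical sets, concentration theorem, hypercontractivity, sum identity or cardinality bound.

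The ingredients have clear precedents. The lemma is a conditional form of Marton's transportation inequality [10], and we prove it by her method of coupling one coordinate at a time. Polyanskiy and Wu [11] combined that inequality with Fano's to compare entropies in converses for interference channels. Closest in spirit is the work of Bai, Wu and Özgür [12], who treated the Gaussian relay channel by optimal transport. The idea that one node simulates the other's observation appears in [5]. Our contribution is to show that, for finite alphabets, one coupling performed from $Z^n$ alone yields all three results in a few lines each.

### A. Organization of the Paper

Section II fixes the model, and Section III recalls the known bounds. Section IV states the coupling lemma and the bound it produces, which Section V applies to binary symmetric links. The proofs are in Sections VI–VIII, and Section IX concludes.

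## II. Channel Model

Let $W(\omega|x)$ be a channel from a finite set $\Omega_X$ to a finite set $\Omega$ with $|\Omega|\ge2$. The *symmetric primitive relay channel* is memoryless, with transition probability $W(y|x)W(z|x)$.

A code of length $n$ and rate $R$ maps a uniform message with $2^{nR}$ values to a codeword $X^n$. The relay sends $I_n=f_n(Z^n)$, which takes at most $2^{nR_0}$ values, and the destination decodes from $(Y^n,I_n)$. A rate is *achievable* if the average error probability can be made to vanish as $n\to\infty$. We write $C(R_0)$ for the supremum of achievable rates, and $C_{XYZ}=\max_{p(x)}I(X;Y,Z)$.

### A. Notation and Standard Facts

Logarithms are to base 2, and $H(r)$ is the binary entropy of $r\in[0,1]$. We put
$$d(a):=\sqrt{\frac{a\ln2}{2}},\qquad F(r):=H(r)+r\log(|\Omega|-1).$$
The function $F$ increases on $[0,r_0]$, where $r_0:=1-1/|\Omega|$, and $F(r_0)=\log|\Omega|$.

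Let $\mathrm{TV}(P,P')=\frac12\sum_\omega|P(\omega)-P'(\omega)|$. Besides the basic properties of entropy and relative entropy [13], we use three textbook facts.

- *Pinsker's inequality:* $\mathrm{TV}(P,P')\le d\big(D(P\|P')\big)$.
- *Coupling:* if $A\sim P$ and $B\sim P'$, then $\Pr(A\ne B)\ge \mathrm{TV}(P,P')$. Some joint law, called a maximal coupling, attains equality.
- *Fano's inequality:* if $A$ and $B$ take values in $\Omega$, then $H(A|B)\le F(\Pr(A\neq B))$.

## III. Existing Upper Bounds for Symmetric Primitive Relay Channels

The cut-set bound [2] says that every achievable rate satisfies $R\le I(X;Y,Z)$ and $R\le I(X;Y)+R_0$ for some $p(x)$. The two main theorems of [6] sharpen it as follows.

**Theorem 3.1 (First bound of Wu, Özgür and Xie).** *Every achievable rate $R$ of the symmetric primitive relay channel satisfies*
$$
\begin{aligned}
R&\le I(X;Y,Z),\\
R&\le I(X;Y)+R_0-a,\\
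R&\le I(X;Y)+F(d(a))-a
\end{aligned}
$$
*for some $p(x)$ and some $a$ with $0\le a\le\min\{R_0,\ H(Z|X),\ \frac{2}{\ln2}r_0^2\}$.*

For an input law $p$ and $d\ge0$, define
$$\Delta(p,d):=\max_{\tilde W}\Big[H(\tilde W|p)+D(\tilde W\|W|p)-H(W|p)\Big]\in[0,\infty].\tag{1}$$
The maximum is over channels $\tilde W$ from $\Omega_X$ to $\Omega$ with $\frac12\sum_{x,\omega}p(x)|\tilde W(\omega|x)-W(\omega|x)|\le d$. Here $H(\,\cdot\,|p)$ and $D(\,\cdot\,\|\,\cdot\,|p)$ denote conditional entropy and conditional relative entropy under the input law $p$.

**Theorem 3.2 (Second bound of Wu, Özgür and Xie).** *Every achievable rate $R$ of the symmetric primitive relay channel satisfies*
$$
\begin{aligned}
R&\le I(X;Y,Z),\\
R&\le I(X;Y)+R_0-a,\\
R&\le I(X;Y)+\Delta(p,d(a))
\end{aligned}
$$
*for some $p(x)$ and some $a$ with $0\le a\le\min\{R_0,H(Z|X)\}$.*

Liu and Özgür [7] replace $F(d(a))$ by a different, channel-dependent function, which saves a logarithmic factor as $a\to0$. Their argument takes a tensorized reverse hypercontractive inequality as its input. It does not treat Theorem 3.2 or the binary result of [6].

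The converse of El Gamal, Gohari and Nair [9] is stronger than the bounds of [6], and we do not claim to improve on it. It is an optimization over an auxiliary variable with up to $|\Omega_X||\Omega|+1$ values, so explicit bounds such as those above must be extracted from it by a further argument. Our proof reaches them directly. It shares some devices with [9], which we point out where they occur.

## IV. A Coupling Bound for Symmetric Primitive Relay Channels

### A. Imitating the Destination

Write $H(I_n|X^n)=na_n$. Because $I_n$ and $Y^n$ are independent given $X^n$,
$$I(X^n;Y^n,I_n)=I(X^n;Y^n)+H(I_n|Y^n)-na_n.\tag{2}$$
The cut-set argument discards the last term. As in [6], we keep it and show that a small $a_n$ limits the usefulness of $I_n$.

If $a_n=0$, then $(I_n,Z^n)$ and $(I_n,Y^n)$ have the same law, so the relay's own observation is a perfect imitation of the destination's. The following lemma extends this to every $a_n$.

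**Lemma 4.1.** *For any law of $X^n$ and any relay map $f_n$, there is a random word $\tilde Y^n\in\Omega^n$ such that*

1. *$(X^n,Y^n)\leftrightarrow Z^n\leftrightarrow\tilde Y^n$ is a Markov chain;*
2. *$(I_n,\tilde Y^n)$ has the same law as $(I_n,Y^n)$;*
3. *$\frac1n\sum_{t=1}^n\Pr(\tilde Y_t\ne Z_t)\le d(a_n)$.*

### B. The Resulting Bound

Both theorems of Section III will be read off from the next statement.

**Theorem 4.1.** *For the symmetric primitive relay channel, there exist a law $p(x)W(y|x)W(z|x)q(\tilde y|x,z)$ on $\Omega_X\times\Omega^3$ and a number $a$ with*
$$0\le a\le\min\{R_0,H(Z|X)\},\qquad \Pr(\tilde Y\ne Z)\le d(a),\tag{3}$$
*such that*
$$C(R_0)\le I(X;Y,Z)-I(Y;\tilde Y|Z),\tag{4}$$
$$C(R_0)\le I(X;Y)+\min\{R_0,\ H(Z|\tilde Y)\}-a,\tag{5}$$
$$C(R_0)\le I(X;Y)+H(\tilde Y|X)-H(Y|X).\tag{6}$$

Inequality (5) gives Theorem 3.1. Inequality (6) gives Theorem 3.2, even with the relative entropy term deleted from (1). With that term deleted, $\Delta$ is finite for every channel. The correction term in (4), an analogue of one in [9, Proposition 1], is needed only for the binary application.

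## V. Binary Symmetric Channel

Now let $W$ be binary symmetric with crossover probability $0<p<1/2$. The case $1/2<p<1$ reduces to this one by relabeling the outputs. Write $r*s=r(1-s)+s(1-r)$.

### A. Cover's Problem on the Critical $R_0$

Cover [3] asked for the value of
$$R_0^*=\inf\{R_0: C(R_0)=C_{XYZ}\}.$$
The cut-set bound gives only $R_0^*\ge H(p*p)-H(p)$, which vanishes as $p\to1/2$. Theorem 4.1 gives more.

**Theorem 5.1.** *For binary symmetric links with $0<p<1/2$,*
$$R_0^*\ge H(p*p)-H(p)+\frac{2p^2}{\ln2}.\tag{7}$$
*In particular,*
$$R_0^*\ge H(p*p)-H(p)+\frac{2}{\ln2}\left(\frac{H(p*p)-H(p)}{(1-2p)\log\frac{1-p}{p}}\right)^2.\tag{8}$$

Inequality (8) is the third result of [6]. As $p\to1/2$, its right side tends to $1/(8\ln2)\approx0.1803$, while that of (7) tends to $1/(2\ln2)\approx0.7213$.

Neither is sharp. Barnes, Wu and Özgür [14] proved that $R_0^*=H(p*p)$, and more general channels are treated in [9] and [15]. We include Theorem 5.1 to show that the same lemma also replaces the sphere-intersection argument of [6].

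## VI. Proof of Theorem 4.1

We first derive the theorem from Lemma 4.1 and then prove the lemma.

### A. Proof of (3)–(6)

Fix a code and take $\tilde Y^n$ from Lemma 4.1. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and set
$$(X,Y,Z,\tilde Y):=(X_Q,Y_Q,Z_Q,\tilde Y_Q).$$
By property 1, $Y_t$ is independent of $(Z_t,\tilde Y_t)$ given $X_t$, so this quadruple has a law of the required form.

We will use the standard relations
$$H(Y^n|X^n)=H(Z^n|X^n)=nH(Y|X),\qquad I(X^n;Y^n)=I(X^n;Z^n)\le nI(X;Y),$$
and $H(A^n|B^n)\le nH(A_Q|B_Q)$ for any sequences $A^n,B^n$ independent of $Q$.

Condition (3) holds with $a=a_n$. Indeed, $H(I_n|X^n)$ is at most both $H(I_n)\le nR_0$ and $H(Z^n|X^n)$, and the second part of (3) is property 3. We now bound $J:=I(X^n;Y^n,I_n)$ in three ways.

*For (4).* Property 1 gives $H(Y^n|Z^n)=H(Y^n|Z^n,\tilde Y^n)$. Hence
$$
\begin{aligned}
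J\le I(X^n;Y^n,Z^n)&=H(Z^n)+H(Y^n|Z^n,\tilde Y^n)-nH(Y,Z|X)\\
&\le n\big[H(Z)+H(Y|Z,\tilde Y)-H(Y,Z|X)\big]\\
&=n\big[I(X;Y,Z)-I(Y;\tilde Y|Z)\big].
\end{aligned}
$$

*For (5).* We have $H(I_n|Y^n)\le nR_0$. By property 2 and $I_n=f_n(Z^n)$, we also have
$$H(I_n|Y^n)=H(I_n|\tilde Y^n)\le H(Z^n|\tilde Y^n)\le nH(Z|\tilde Y).$$
Substituting into (2) gives $J\le n\big[I(X;Y)+\min\{R_0,H(Z|\tilde Y)\}-a_n\big]$.

*For (6).* Property 2 gives $H(Y^n|I_n)=H(\tilde Y^n|I_n)$, and $H(Y^n|X^n,I_n)=nH(Y|X)$. Hence
$$
\begin{aligned}
J&=I(X^n;I_n)+H(\tilde Y^n|I_n)-nH(Y|X)\\
&=I(X^n;I_n,\tilde Y^n)+H(\tilde Y^n|X^n,I_n)-nH(Y|X)\\
&\le I(X^n;Z^n)+H(\tilde Y^n|X^n)-nH(Y|X)\\
&\le n\big[I(X;Y)+H(\tilde Y|X)-H(Y|X)\big].
\end{aligned}
$$
The third line is data processing, since $(I_n,\tilde Y^n)$ is produced from $Z^n$ alone.

Finally, take a sequence of codes whose lengths tend to infinity, whose rates tend to $C(R_0)$, and whose error probabilities vanish. Fano's inequality for the message gives $J/n\ge C(R_0)-o(1)$. The number $a_n$ and the law of $(X,Y,Z,\tilde Y)$ lie in a fixed compact set, so they converge along a subsequence. The form of the law is preserved in the limit, and every term in (3)–(6) is continuous. The limit therefore satisfies (3)–(6). ∎

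### B. Proof of Lemma 4.1

For $1\le t\le n$, put
$$V_t:=(I_n,Z^{t-1},Y_{t+1}^n),\qquad b_t:=I(I_n;Z_t|X^n,Z^{t-1}).$$
The chain rule gives $\sum_t b_t=I(I_n;Z^n|X^n)=na_n$. (Tuples like $V_t$ serve as auxiliary variables in [9]. Here they are the intermediate states of the rewriting.)

Given $X^n$, the symbol $Y_t$ is independent of $V_t$ and has the law of $Z_t$. That is, $P_{V_tY_t|X^n}=P_{V_t|X^n}P_{Z_t|X^n}$. By convexity of relative entropy,
$$D(P_{V_tZ_t}\|P_{V_tY_t})\le D(P_{V_tZ_t|X^n}\|P_{V_tY_t|X^n}|P_{X^n})=I(V_t;Z_t|X^n)=b_t.$$
The last equality holds because, given $X^n$, the word $Y^n$ is independent of $(I_n,Z^n)$, and $Z^{t-1}$ is independent of $Z_t$.

For each $v$, take a maximal coupling of $P_{Z_t|V_t=v}$ and $P_{Y_t|V_t=v}$. Let $K_t(\cdot|v,z)$ be the conditional law of its second symbol given that the first is $z$. Redrawing the last entry by $K_t$ turns a pair distributed as $(V_t,Z_t)$ into one distributed as $(V_t,Y_t)$. By Pinsker's inequality, that entry changes with probability
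$$\mathrm{TV}(P_{V_tZ_t},P_{V_tY_t})\le d(b_t).\tag{9}$$

For $t=n,n-1,\dots,1$, the relay uses fresh private randomness to draw
$$\tilde Y_t\sim K_t\big(\cdot\,\big|\,(I_n,Z^{t-1},\tilde Y_{t+1}^n),\,Z_t\big).$$
This gives property 1.

We claim that $(I_n,Z^t,\tilde Y_{t+1}^n)$ has the law of $(I_n,Z^t,Y_{t+1}^n)$ for $t=n,\dots,0$. This is trivial for $t=n$. If it holds for some $t\ge1$, then the input to $K_t$ is distributed as $(V_t,Z_t)$. Hence the claim holds for $t-1$, and (9) gives $\Pr(\tilde Y_t\ne Z_t)\le d(b_t)$.

The case $t=0$ of the claim is property 2. Property 3 follows from the concavity of the square root, which gives $\frac1n\sum_t d(b_t)\le d(a_n)$. ∎

## VII. Proofs of Theorems 3.1 and 3.2

Let $R$ be achievable, so that $R\le C(R_0)$, and take the law and the number $a$ from Theorem 4.1. The first two inequalities of each theorem follow from (4) and (5). Only the third remains in each case.

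### A. Proof of Theorem 3.1

If $d(a)\le r_0$, then Fano's inequality, (3) and the monotonicity of $F$ give $H(Z|\tilde Y)\le F(d(a))$.

If $d(a)>r_0$, lower $a$ to $\frac{2}{\ln2}r_0^2$. This preserves (5), and now $H(Z|\tilde Y)\le\log|\Omega|=F(d(a))$.

In both cases $a$ lies in the stated range, and (5) gives $R\le I(X;Y)+F(d(a))-a$. ∎

### B. Proof of Theorem 3.2

Let $\tilde W$ be the conditional law of $\tilde Y$ given $X$. The pairs $(X,\tilde Y)$ and $(X,Z)$ differ with probability at most $d(a)$, so their laws are within total variation $d(a)$. Thus $\tilde W$ is admissible in (1) with $d=d(a)$. Since relative entropy is nonnegative,
$$H(\tilde Y|X)-H(Y|X)=H(\tilde W|p)-H(W|p)\le\Delta(p,d(a)).$$
Now (6) gives $R\le I(X;Y)+\Delta(p,d(a))$. ∎

## VIII. Proof of Theorem 5.1

For any input law, $Y\oplus Z$ is Bernoulli$(p*p)$, so
$$I(X;Y,Z)=H(Z)+H(Y\oplus Z|Z)-2H(p)\le1+H(p*p)-2H(p).$$
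Equality holds exactly when $X$ is uniform, so the right side equals $C_{XYZ}$.

Suppose that $C(R_0)=C_{XYZ}$. Apply Theorem 4.1 and put $\delta:=\Pr(\tilde Y\ne Z)$. By (4), $X$ is uniform and $I(Y;\tilde Y|Z)=0$. Therefore
$$\Pr(Y=1|Z,\tilde Y)=p+(1-2p)\Pr(X=1|Z,\tilde Y)$$
depends on $Z$ alone. Since $p\ne1/2$, it follows that $X\leftrightarrow Z\leftrightarrow\tilde Y$ is a Markov chain. (The invertibility of $W$ is used in the same way in [9, Theorem 4].)

Because $X$ is uniform, $X\oplus Z$ is independent of $Z$. By the Markov chain, it is then independent of $(Z,\tilde Y)$. Hence $X\oplus\tilde Y=(X\oplus Z)\oplus(Z\oplus\tilde Y)$ is Bernoulli$(p*\delta)$, and $H(\tilde Y|X)\le H(p*\delta)$.

Substituting this and $I(X;Y)=1-H(p)$ into (6) gives
$$H(p*p)\le H(p*\delta).$$
This forces $\delta\ge p$, since otherwise $p*\delta<p*p<1/2$. By (3), $a\ge2p^2/\ln2$. By (5),
$$R_0\ge C_{XYZ}-(1-H(p))+a\ge H(p*p)-H(p)+\frac{2p^2}{\ln 2},$$
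which proves (7).

Finally, $p*p-p=p(1-2p)$, so the concavity of $H$ gives
$$0\le H(p*p)-H(p)\le p(1-2p)\log\frac{1-p}{p}.$$
The ratio that is squared in (8) therefore lies in $[0,p]$, and (7) implies (8). ∎

## IX. Conclusion

For the symmetric primitive relay channel with finite alphabets, the three results of [6] follow from the relay's ability to imitate the destination. The radius $\sqrt{a\ln2/2}$ comes from Pinsker's inequality, the Hamming-ball exponent from Fano's inequality, and the quantity $\Delta$ from data processing.

The radius enters only through (9), so any improvement of that single-letter estimate would carry through the rest of the argument. The Hamming distance between $\tilde Y^n$ and $Z^n$ does not give the exact critical rate in our proof, and it would be interesting to know whether another property of the same coupling does.

## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, vol. 3, pp. 120–154, 1971.

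[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[3] T. M. Cover, "The capacity of the relay channel," in *Open Problems in Communication and Computation*, Springer, 1987, pp. 72–73.

[4] Z. Zhang, "Partial converse for a relay channel," *IEEE Trans. Inf. Theory*, vol. 34, pp. 1106–1110, 1988.

[5] F. Xue, "A new upper bound on the capacity of a primitive relay channel based on channel simulation," *IEEE Trans. Inf. Theory*, vol. 60, pp. 4786–4798, 2014.

[6] X. Wu, A. Özgür and L.-L. Xie, "Improving on the cut-set bound via geometric analysis of typical sets," *IEEE Trans. Inf. Theory*, vol. 63, pp. 2254–2277, 2017; arXiv:1602.08540.

[7] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, vol. 66, pp. 5448–5455, 2020; arXiv:1811.11303.

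[8] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[9] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2101.11139.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, pp. 445–446, 1986.

[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1504.04419.

[12] Y. Bai, X. Wu and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[14] L. P. Barnes, X. Wu and A. Özgür, "A solution to Cover's problem for the binary symmetric relay channel: Geometry of sets on the Hamming sphere," in *Proc. Allerton Conf. on Communication, Control, and Computing*, 2017.

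[15] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," *Probab. Theory Related Fields*, pp. 315–357, 2022; arXiv:2012.14521.
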